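\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[algo2e,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\om}{\textsc{OneMax}\xspace}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mf}{\bar f}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\allowdisplaybreaks

\title{Tight Bounds on the Black-Box Complexity of OneMax for Univariate Marginal Algorithms with Borders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The black-box complexity of OneMax is determined for \emph{univariate marginal algorithms}. Such an algorithm samples $\lambda$ individuals from a product distribution with frequencies in $[1/n,1-1/n]$ and observes only the marginals of the $\mu$ best. It may compute its next frequencies, $\mu$ and $\lambda$ from the whole history in any way. If the mean fitness of its model stays $\Omega(n)$ with high probability, then it needs $\Omega(n\log n)$ evaluations in expectation. The bound applies to the Univariate Marginal Distribution Algorithm (UMDA) with arbitrary, even adaptive, population sizes, to PBIL with arbitrary predetermined parameters (both with borders), and to the significance-based compact GA with its usual significance threshold. Hence no choice of $\mu$ and $\lambda$ improves the order of the $O(n\log n)$ bound by Witt (GECCO~2017). The lower bound by Krejca and Witt (FOGA~2017) had assumed $\lambda=(1+\Theta(1))\mu$.

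The condition on the mean fitness cannot be dropped. The complexity for the whole class is $\Theta(n\log\log n)$, and it is attained by an algorithm that samples close to the \emph{worst} solution. Finally, $O(n)$ evaluations suffice if the algorithm may inspect the selected individuals, or if it may sample from a mixture of two product distributions.
\end{abstract}

\section{Introduction}

An estimation-of-distribution algorithm (EDA) searches by drawing solutions from a probabilistic model and refitting the model to the better ones. In the simplest EDAs for bit strings, the model is a vector of $n$ independent probabilities, called frequencies, and the selected solutions enter the update only through their marginals. The Univariate Marginal Distribution Algorithm (UMDA, \cite{MP96}) uses the marginals of the $\mu$ best of $\lambda$ samples as its new frequencies. Population-based incremental learning (PBIL, \cite{Bal94}) and the iteration-best ant system \cite{NSW10} average them with the old frequencies. The significance-based compact genetic algorithm (sig-cGA, \cite{DK20}) stores them and runs statistical tests on the record. See \cite{KW20survey} for a survey of the theory.

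On the benchmark function \om, all these update rules have led to the same best known running time. Witt~\cite{Witt19} proved the bound $O(n\log n)$ for the UMDA in two distant parameter regimes, $\mu=\Theta(\log n)$ and $\mu=\Theta(\sqrt n\log n)$. The first regime was treated independently by Lehre and Nguyen, see~\cite{DLN19}. The same bound holds for the ant system with two ants \cite{SW19} and for the sig-cGA \cite{DK20}.

Matching lower bounds are known for particular algorithms. Sudholt and Witt~\cite{SW19} proved $\Omega(n\log n)$ for two ants and for the compact GA, and the latter bound was strengthened for medium step sizes in~\cite{LSW21}. Krejca and Witt~\cite{KW20} proved $\Omega(\mu\sqrt n+n\log n)$ for the UMDA with polynomial $\lambda=(1+\Theta(1))\mu$. These proofs follow the random walk of a frequency and show that genetic drift carries many frequencies to the wrong border, unless the algorithm moves slowly. They depend on the update rule, and they say nothing about an algorithm like the sig-cGA, which was built to suppress genetic drift. Witt~\cite{Witt19} left other ratios $\lambda/\mu$ open and expected that larger ones do not help. Doerr and Krejca~\cite{DK20} expected their bound for the sig-cGA to be tight. General frameworks for univariate EDAs have been proposed \cite{FKK16,DD22}, but we know of no superlinear lower bound that leaves the update rule unspecified. For mutation-based algorithms, in contrast, unary unbiased black-box complexity explains the barrier $n\log n$ in a single theorem~\cite{LW12}.

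In this paper, we develop such a theory for algorithms that learn from the marginals of truncation selection. We keep the usual borders $1/n$ and $1-1/n$ on the frequencies. The update rule, the memory and the control of $\mu$ and $\lambda$ are arbitrary, and positions need not be treated alike. Fitness values and discarded individuals are not revealed. Our main tool (Theorem~\ref{thm:info}) states that a model of mean fitness $\mf$ yields only $O(\log(en/\mf))$ units of evidence per evaluation, summed over all $n$ bits of the optimum, whatever the selection pressure. It has the following consequences.

First, an algorithm whose mean fitness stays $\Omega(n)$ with high probability needs $\Omega(n\log n)$ evaluations (Theorem~\ref{thm:lower}). We check this condition for the UMDA with any parameter control, for PBIL and all other monotone symmetric rules with predetermined parameters, and for the sig-cGA with $\varepsilon>12$ (Theorem~\ref{thm:standard}). So the best running time of the UMDA over all $\mu$ and $\lambda$ is $\Theta(n\log n)$, and the bound of~\cite{DK20} on \om is tight. Removing genetic drift does not remove the barrier.

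Second, the barrier can be broken by a model of very low fitness. Close to the worst solution, a harmful bit flip almost never wins a comparison, so a winning flip is strong evidence. We turn this into an algorithm with expected running time $O(n\log\log n)$, and we prove that no univariate marginal algorithm is asymptotically faster (Theorem~\ref{thm:loglog}). For comparison, the unrestricted black-box complexity of \om is $\Theta(n/\log n)$ \cite{ER63}, and this remains true if only the ranking of all samples is revealed~\cite{DW14}.

Section~\ref{sec:prelim} defines the class and analyzes a single generation. Section~\ref{sec:away} proves the bound $\Omega(n\log n)$ and Section~\ref{sec:close} the bound $\Theta(n\log\log n)$. Section~\ref{sec:beyond} shows that linear time is possible once either the univariate model or the restriction to marginals is given up.

\paragraph{Related techniques.} Comparing the runs on two neighboring instances by their relative entropy is a classical method in statistics and for bandit problems \cite{Ass83,LR85}. The need for $\log n$ units of evidence per bit is familiar from noisy decision trees~\cite{FRPU94}. Here the fitness function is free of noise, and the work lies in showing that truncation selection, seen through marginals, nevertheless behaves like a noisy channel. We use exchanges between the rows of a $0$-$1$ matrix in the tradition of~\cite{Rys57}. Concentrating on the level at which selection cuts the population follows \cite{KW20,Witt19}.

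\section{Preliminaries}
\label{sec:prelim}

For a \emph{target} $a\in\{0,1\}^n$, let $f_a(x)\coloneqq n-\dH(x,a)$, where $\dH$ is the Hamming distance. We write $\bar a$ for the complement of $a$, which is the worst solution, and $a^i$ for $a$ with bit $i$ flipped. A \emph{univariate marginal algorithm} is any instance of Algorithm~\ref{alg:uma}.

\begin{algorithm2e}[ht]
\For{$t=0,1,2,\dots$}{
Using private random bits and $c_0,\dots,c_{t-1}$, choose $p_t\in[1/n,1-1/n]^n$ and integers $1\le\mu_t\le\lambda_t$\;
Sample $\lambda_t$ individuals, setting each bit $i$ independently to $1$ with probability $p_{t,i}$\;
Select the $\mu_t$ individuals of largest $f_a$-value, with ties broken uniformly at random\;
Observe only the sum $c_t\in\{0,\dots,\mu_t\}^n$ of the selected individuals\;
}
\caption{Scheme of a univariate marginal algorithm}
\label{alg:uma}
\end{algorithm2e}

PBIL starts with all frequencies at $1/2$ and obtains $p_{t+1}$ by capping $(1-\rho_t)p_t+\rho_tc_t/\mu_t$ at the borders, where $\rho_t\in(0,1]$. The UMDA is the case $\rho_t=1$ and the iteration-best ant system the case $\mu_t=1$. The sig-cGA has $\mu_t=1$ and $\lambda_t=2$. The classical compact GA is not in the class, since it also reads the discarded individual.

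We number the individuals in the order of sampling. The \emph{running time} $T$ is the index of the first one that equals $a$. Our lower bounds even hold for the index $T^*\le T$ of the first individual within distance $\sqrt n$ of $a$. In all lower bounds, $a$ is uniformly random. For algorithms that treat the two values of each bit symmetrically, the running time has the same distribution for every $a$.

The \emph{mean fitness} of a frequency vector is the expected $f_a$-value of a sample. It is at least $1$ because of the borders. We write $\mf_j$ for the mean fitness of the vector from which individual $j$ is drawn. The \emph{mode} of $p$ is the string with ones exactly where $p_i\ge1/2$. Throughout, $n$ is sufficiently large, and implicit constants are absolute unless a fixed parameter is named.

\subsection{Tools from Probability and Information Theory}

We write $\KL(P\,\|\,Q)$ for relative entropy with natural logarithms. We use its chain rule and the variational inequality
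\begin{equation}
\label{eq:dv}
\E_P(\varphi)\le\KL(P\,\|\,Q)+\ln\E_Q(e^{\varphi})
\end{equation}
for bounded $\varphi$. We also use Bernstein's inequality: if $Y$ has variance $v$ and is a sum of independent terms, each within distance $1$ of its mean, then $\Pr(|Y-\E(Y)|\ge d)\le2\exp(-d^2/(2v+2d/3))$. See~\cite{BLM13} for these facts.

The first lemma says that a Poisson binomial distribution varies slowly in a wide range around its mean.

\begin{lemma}
\label{lem:smooth}
Let $Y$ be a sum of independent Bernoulli variables with variance $v>0$. Let $s$ be an integer with $\tau\coloneqq2(|s-\E(Y)|+1)/v\le1$. Then
\[
e^{-\tau}\Pr(Y=s)\le\Pr(Y=s+1)\le e^{\tau}\Pr(Y=s).
\]
\end{lemma}

\begin{proof}
The point probabilities of such a sum are non-decreasing up to the floor of its mean and non-increasing from the ceiling of its mean on \cite{Sam65}. Reweighting the distribution by $e^{xY}$ gives another such sum. Its variance is at least $e^{-|x|}v$ and equals the derivative of its mean with respect to $x$. For $x=\tau$, the mean is therefore at least $\E(Y)+v(1-e^{-\tau})\ge\E(Y)+v\tau/2\ge s+1$, which gives the first inequality. For $x=-\tau$, the mean is at most $s-1$, which gives the second.
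\end{proof}

The second lemma will be applied to the selected population, given its marginals. Fix $\mu$ and let $c$ be a vector with entries in $\{0,\dots,\mu\}$. A \emph{random $c$-matrix} is uniformly distributed among the $0$-$1$ matrices with $\mu$ rows and column sums $c$. For an integer $h$, let $\Psi_h(c)$ be the probability that all its row sums are at least $h$. By the symmetry of the rows, conditioning on a single column does not change this probability. Let
\[
K(c)\coloneqq\sum_i\min\{c_i,\mu-c_i\}.
\]
If $K(c)$ is large, then it hardly matters in which column a given $1$ is counted. The bound is uniform in $h$, so it applies even if $\Psi_h(c)$ is exponentially small.

\begin{lemma}
\label{lem:transfer}
Let $c$ and $c'$ have entries in $\{0,\dots,\mu\}$, where $c'$ arises from $c$ by decreasing one entry by $1$ and increasing another one by $1$. Then for all integers $h$,
\[
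\Psi_h(c')\ge\frac{K(c)+8}{K(c)+8\mu}\,\Psi_h(c).
\]
\end{lemma}

\begin{proof}
Let $i$ be the index of the decreased entry and $K\coloneqq K(c)$. Obtain $c^*$ from $c$ by decreasing $c_i$ and appending a new entry $1$. We show
\begin{equation}
\label{eq:star}
\frac{K+8}{K+8\mu}\,\Psi_h(c)\le\Psi_h(c^*)\le\Psi_h(c).
\end{equation}
The same $c^*$ arises from $c'$ by decreasing the other entry. So the upper bound also gives $\Psi_h(c^*)\le\Psi_h(c')$, and the lemma follows.

Take a random $c$-matrix. Choose a row $\alpha$ uniformly among those with a $1$ in column $i$, and independently a row $\beta$ uniformly among all rows. Delete the $1$ of row $\alpha$ in column $i$ and append a column with a single $1$ in row $\beta$. The result is a random $c^*$-matrix. Let $A$ and $A^*$ be the events that all row sums are at least $h$ before and after this change. Let $d(j,j')$ be the Hamming distance of rows $j$ and $j'$ before the change, and let $g\coloneqq2/(2+d(\alpha,\beta))$.

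\textbf{Step 1:} We claim that
\begin{equation}
\label{eq:step1}
\E\bigl(\ind{A}\,(1-g\,\ind{\alpha\ne\beta})\bigr)\le\Pr(A^*)\le\Pr(A).
\end{equation}
Condition on column $i$, $\alpha$ and $\beta$. If $\beta=\alpha$ or row $\beta$ has a $0$ in column $i$, then the changed column and the new column add up to a $0$-$1$ column with sum $c_i$. Hence $A$ and $A^*$ both have conditional probability $\Psi_h(c)$.

Otherwise, condition in addition on all rows except $\alpha$ and $\beta$, and assume that their sums are at least $h$. This fixes the $d\coloneqq d(\alpha,\beta)$ columns in which the two rows differ. Row $\alpha$ has its $1$ in $S\sim\Bin(d,1/2)$ of them. For some integer $r$, we have $A=\{r\le S\le d-r\}$ and $A^*=\{r+1\le S\le d-r+1\}$. The events have the same probability unless $0\le r\le d/2$. In that case,
\[
\Pr(A)-\Pr(A^*)=\Pr(S=r)-\Pr(S=r-1)=\Pr(S=r)\,\frac{d-2r+1}{d-r+1}.
\]
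Since $\Pr(A)\ge(d-2r+1)\Pr(S=r)$, this difference lies between $0$ and $\Pr(A)/(d-r+1)\le g\Pr(A)$. This proves~\eqref{eq:step1}.

\textbf{Step 2:} We may now assume $\Pr(A)>0$. Condition on $A$, on two different rows $\alpha,\beta$ being chosen, and on the content of row $\alpha$. The matrix is then uniform among those that satisfy $A$ and have this row. We claim that for every $j\neq\beta$,
\begin{equation}
\label{eq:step2}
\E\bigl(g\,d(\beta,j)\bigr)\le8\,\E(1-g).
\end{equation}
For $j=\alpha$, we have $g\,d(\beta,\alpha)=2(1-g)$. For any other $j$, condition also on all rows except $\beta$ and $j$. This fixes the $D\coloneqq d(\beta,j)$ columns in which these two rows differ. Write the entries of row $\beta$ in these columns as signs $y_1,\dots,y_D$. They are uniform subject to an upper bound on $|\sum_ly_l|$. Hence they are exchangeable, have mean $0$ and satisfy $\E((\sum_ly_l)^2)\le D$. So their common covariance $\rho$ lies in $[-1,0]$ (put $\rho=0$ if $D\le1$). For any fixed signs $\sigma_l$, it follows that
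\[
\Var\Bigl(\sum_l\sigma_ly_l\Bigr)=D(1-\rho)+\rho\Bigl(\sum_l\sigma_l\Bigr)^2\le2D.
\]
Thus the distance $H$ between rows $\alpha$ and $\beta$ within these columns has mean $D/2$ and variance at most $D/2$. Let $Y\coloneqq2+H$ and $\xi\coloneqq\E(Y)$. The identity $1/Y=1/\xi-(Y-\xi)/\xi^2+(Y-\xi)^2/(\xi^2Y)$ and $Y\ge2$ give
\[
\E(g)\le\E(2/Y)\le\frac4{4+D}+\frac{2D}{(4+D)^2}\le\frac8{8+D}.
\]
This is equivalent to $D\,\E(g)\le8\,\E(1-g)$ and proves~\eqref{eq:step2}.

In column $l$, at least $\min\{c_l,\mu-c_l\}$ rows differ from row $\beta$, so $\sum_jd(\beta,j)\ge K$. Summing~\eqref{eq:step2} yields $K\,\E(g)\le8\mu\,\E(1-g)$, that is, $\E(1-g)\ge K/(K+8\mu)$. Since $\Pr(\beta=\alpha\mid A)=1/\mu$, the left-hand side of~\eqref{eq:step1} is at least
\[
\Bigl(\frac1\mu+\frac{\mu-1}{\mu}\cdot\frac K{K+8\mu}\Bigr)\Pr(A)=\frac{K+8}{K+8\mu}\Pr(A).
\]
This proves~\eqref{eq:star}.
\end{proof}

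\subsection{On the Evidence Gained in One Generation}
\label{sec:one}

Fix $p$, $\mu$ and $\lambda$, and let $P_a$ be the distribution of the observed vector $c$ under target $a$. Then $\KL(P_a\,\|\,P_{a^i})$ measures the evidence that the generation gives about bit $i$, even to an observer who knows all other bits of the target.

\begin{theorem}
\label{thm:info}
There is a constant $C\ge1$ such that for all targets $a$, all $p\in[1/n,1-1/n]^n$ and all $1\le\mu\le\lambda\le n^2$,
\[
\sum_{i=1}^n\KL(P_a\,\|\,P_{a^i})\le C\lambda\ln(en/\mf),
\]
where $\mf$ is the mean fitness of $p$ under $a$.
\end{theorem}

The proof has two parts. Lemma~\ref{lem:shift} shows that, given the marginals, flipping a bit of the target essentially shifts the point at which selection cuts the population. Lemmas~\ref{lem:central} and~\ref{lem:tail} bound the cost of these shifts.

We may assume $a=1^n$. We may also assume $L\coloneqq\lambda-\mu\ge1$, since otherwise $P_a$ does not depend on $a$. We abbreviate $f\coloneqq f_a$ and $f_i\coloneqq f_{a^i}$, so $f_i(x)=f(x)+1-2x_i$.

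\subsubsection*{Scores, the cut and the grid}

Give every individual an independent \emph{tie-breaker} $U$, uniform in $(0,1)$, and select by the \emph{score} $f(x)+U$. Let $F$ and $F_i$ be the distribution functions of $f(x)+U$ and $f_i(x)+U$ for one sample. The \emph{cut} $m$ is the smallest score of a selected individual.

Let $N$ be the distribution of $\mu$ independent samples with tie-breakers, without any selection. The selected individuals, with their tie-breakers and in random order, have density
\begin{equation}
\label{eq:density}
\binom\lambda\mu F(m)^L
\end{equation}
with respect to $N$, because the $L$ other scores must be below $m$. Given $m$, the worst selected individual is a sample conditioned on score $m$. The other $\mu-1$ are independent samples conditioned on a score above $m$. Moreover, $F(m)$ is the $(L+1)$-th smallest of $\lambda$ independent uniform variables, so
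\begin{equation}
\label{eq:beta}
\E(1/F(m))=\lambda/L.
\end{equation}

The \emph{grid} consists of all numbers $U+l$, where $U$ is one of the $\mu$ selected tie-breakers and $l$ is an integer. Enumerate it increasingly as $u(t)$, $t\in\mathbb Z$, such that $u(0)$ is its smallest positive point. Then $u(t+\mu)=u(t)+1$, and $m=u(\Lambda)$ for an integer $\Lambda\ge0$. We define
\[
m_i\coloneqq u(\Lambda+\mu-2c_i)\in[m-1,m+1],\qquad
X_i\coloneqq\ln\frac{F(m)}{F_i(\max\{m_i,n^{-3}\})}.
\]
Expectations without a subscript refer to the true target $a$.

\begin{lemma}
\label{lem:shift}
$\sum_i\KL(P_a\,\|\,P_{a^i})\le39\lambda+L\sum_i\E(X_i)$.
\end{lemma}

\begin{proof}
Under $N$, given $c$ and the tie-breakers, the $\mu$ individuals form a random $c$-matrix. Let $G(c,t)$ be the conditional probability of $\Lambda\ge t$. Write $t=\mu h-b$ with $0\le b\le\mu$. Then $\Lambda\ge t$ means that the $b$ rows with the largest tie-breakers have sum at least $h-1$ and all others have sum at least $h$. Regarding these $b$ rows as the ones of an additional column, we get $G(c,t)=\Psi_h(c,b)$.

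We may choose $b<\mu$ or $b>0$ as needed, and apply Lemma~\ref{lem:transfer} to column $i$ and the additional column. With $e_i$ the $i$-th unit vector, this gives
\begin{equation}
\label{eq:move}
G(c\pm e_i,t\pm1)\ge\Bigl(1+\frac{8\mu}{K(c)+8}\Bigr)^{-1}G(c,t)
\end{equation}
whenever $0\le c_i\pm1\le\mu$. Also, $G$ does not change if we replace $c_i=0$ by $c_i=\mu$ and $t$ by $t+\mu$.

Let $c^i$ be $c$ with $c_i$ replaced by $\mu-c_i$, and let $v_i\coloneqq\min\{c_i,\mu-c_i\}$. We pass from $c$ to $c^i$ as follows. Move $c_i$ to the nearer of $0$ and $\mu$, jump to the other end, and move on to $\mu-c_i$. This uses~\eqref{eq:move} $2v_i$ times and shows, for all $t$,
\begin{equation}
\label{eq:tails}
G(c^i,t+\mu-2c_i)\ge e^{-\gamma_i}G(c,t),
\end{equation}
where $\gamma_i=\gamma_i(c)$ is the sum of the logarithmic losses. If $0<v_i\le K(c)/2$, then each step loses at most $16\mu/K(c)$. These indices contribute at most $32\mu$ to $\sum_i\gamma_i$. At most one index has $v_i>K(c)/2$. Counting only its own contribution to $K$ along the way, we get $\gamma_i\le2\sum_{s=1}^\mu\ln(9\mu/s)\le2\mu\ln(9e)\le7\mu$. So $\sum_i\gamma_i\le39\mu$.

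Let $\Lambda_i$ be defined like $\Lambda$, with $f_i$ in place of $f$. Complementing column $i$ turns a random $c$-matrix into a random $c^i$-matrix. So under $N$, given $c$ and the tie-breakers, $\Lambda_i$ has the tail function $G(c^i,\cdot)$. Since $\Lambda_i\ge0$ and $t\mapsto F_i(u(t))^L$ is non-negative and non-decreasing, \eqref{eq:tails} implies
\[
\E_N\bigl(F_i(u(\Lambda_i))^L\mid c\bigr)\ge e^{-\gamma_i}\,\E_N\bigl(F_i(m_i^*)^L\mid c\bigr),
\qquad m_i^*\coloneqq\max\{m_i,u(0)\}.
\]
By~\eqref{eq:density} for both targets,
\[
\frac{P_{a^i}(c)}{P_a(c)}=\frac{\E_N(F_i(u(\Lambda_i))^L\mid c)}{\E_N(F(m)^L\mid c)}
\ge e^{-\gamma_i}\,\E\Bigl(\frac{F_i(m_i^*)^L}{F(m)^L}\Bigm| c\Bigr).
\]
Jensen's inequality now gives $\KL(P_a\,\|\,P_{a^i})\le\E(\gamma_i)+L\,\E(\ln(F(m)/F_i(m_i^*)))$.

Finally, $F_i$ is linear on $[0,1]$ with $F_i(0)=0$. Hence the last logarithm exceeds $X_i$ by at most $\max\{0,\ln(n^{-3}/u(0))\}$. Summing over all $\lambda$ tie-breakers shows that this excess has expectation at most $\lambda n^{-3}$. Its total contribution is at most $nL\lambda n^{-3}\le L$.
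\end{proof}

\subsubsection*{Rare values and the cost of shifting the cut}

Let $I_+\coloneqq\{i\mid p_i<1/2\}$ and $I_-\coloneqq\{i\mid p_i\ge1/2\}$, and put $w_i\coloneqq\pm1$ for $i\in I_\pm$. Let $z_i$ indicate that a sample differs from the mode at position $i$. We call this the \emph{rare value}. It has probability $q_i\coloneqq\min\{p_i,1-p_i\}$ and changes the fitness by $w_i$. With $Z_\pm\coloneqq\sum_{i\in I_\pm}z_i$ and $\nu\coloneqq\sum_iq_i\ge1$, we have
\[
f=|I_-|+Z_+-Z_-,\qquad\bigl|\mf-|I_-|\bigr|\le\nu,\qquad\nu/2\le\Var(f)\le\nu.
\]
Probabilities and expectations involving $f$, $z_i$ and $Z_\pm$ refer to one fresh sample. We write $\pi_s\coloneqq\Pr(f=s)$.

Let $k_i$ be the number of selected individuals with the rare value at position $i$. Then $\mu-2c_i=w_i(\mu-2k_i)$, and therefore $m_i=m+w_i-w_i\delta_i$, where
\[
\delta_i\coloneqq|u(\Lambda-2w_ik_i)-m|\in[0,2].
\]
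In words, $\delta_i$ is the distance from $m$ to the $2k_i$-th grid point below $m$ if $i\in I_+$, and above $m$ if $i\in I_-$. Since $f_i=f+w_i-2w_iz_i$, we obtain for fixed $m$ and $\delta_i$
\begin{equation}
\label{eq:Fi}
F_i(m_i)=\Pr(f-2w_iz_i+U\le m-w_i\delta_i).
\end{equation}

\begin{lemma}
\label{lem:rare}
For $s\in\{0,\dots,n\}$, each of $\E(Z_+\mid f=s)$, $\E(Z_-\mid f=s)$ and $\E(Z_+\mid f\ge s)$ is at most $|s-\mf|+2\nu$.
\end{lemma}

\begin{proof}
Let $d\coloneqq\bigl|s-|I_-|\bigr|\le|s-\mf|+\nu$. For $i\in I_+$ and $j\in I_-$, removing the rare values at both positions preserves the fitness. Hence $\Pr(z_i=z_j=1,f=s)\le4q_iq_j\pi_s$, and $\E(Z_+Z_-\mid f=s)\le\nu^2$. On $f=s$, we have $Z_\pm\le d+\sqrt{Z_+Z_-}$. This gives the first two bounds.

Revealing the variables $z_i$ until the $l$-th success shows $\E(Z_+\mid Z_+\ge l)\le l+\E(Z_+)$ for $l\ge0$. Conditioning on $Z_-$, we get $\E(Z_+\mid f\ge s)\le d+\E(Z_-\mid f\ge s)+\E(Z_+)$. Since $\Pr(f\ge s\mid Z_-)$ is non-increasing in $Z_-$, the middle term is at most $\E(Z_-)$.
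\end{proof}

From now on, we condition on $m$ and write
\[
\theta\coloneqq\lfloor m\rfloor,\qquad\Delta\coloneqq|\theta-\mf|,\qquad\epsilon\coloneqq(\sqrt\nu+\Delta)/\nu.
\]
Let $\epsilon_0\le1/16$ be a sufficiently small positive constant. If $\epsilon\le\epsilon_0$, then the fitness distribution is smooth at the cut, and the first-order terms of $X_i$ cancel in expectation.

\begin{lemma}
\label{lem:central}
If $\epsilon\le\epsilon_0$, then $\sum_i\E(X_i\mid m)\le O(1)/F(m)$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from $w,z,q,k,\delta$. The variable $r\coloneqq f-wz$ is independent of $z$. Up to an additive integer constant, it is a sum of independent Bernoulli variables. Its variance is at least $\nu/4$, and $|\E(r)-\mf|\le1/2$. For $|s-\theta|\le1/\epsilon\le\sqrt\nu$, we have $|s-\E(r)|+1\le2\epsilon\nu$. So Lemma~\ref{lem:smooth} applies with $\tau\le16\epsilon$ and gives $\Pr(r=s)=e^{O(\epsilon|s-\theta|)}\Pr(r=\theta)$ in this range. Consequently,
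\begin{gather}
\Pr(r=s)=(1+O(\epsilon))\,\pi_\theta\quad\text{for }|s-\theta|\le4,\label{eq:flat}\\
\pi_\theta=O(\epsilon)\cdot\min\{\Pr(r\le\theta-4),\Pr(r\ge\theta+4)\}.\label{eq:hazard}
\end{gather}
In particular, $\pi_\theta=O(\epsilon F(m))$.

Let $F_0$ be the distribution function of $r+U$. Then $F(m)=(1-q)F_0(m)+qF_0(m-w)$, and~\eqref{eq:Fi} reads $F_i(m_i)=(1-q)F_0(m-w\delta)+qF_0(m-w\delta+w)$. By~\eqref{eq:flat},
\[
F_i(m_i)-F(m)=\pi_\theta\bigl(w(2q-\delta)+O(\epsilon(q+\delta))\bigr).
\]
Since $\pi_\theta/F(m)=O(\epsilon)$, expanding the logarithm yields
\begin{equation}
\label{eq:expand}
X_i\le\frac{\pi_\theta}{F(m)}\bigl(w(\delta-2q)+O(\epsilon(q+\delta))\bigr).
\end{equation}

We show $\E(\delta\mid m)=2q(1+O(\epsilon))$. For a selected individual other than the worst, the pair $(z,U)$ has a density proportional to $\Pr(r>m-wz-U\mid z,U)$ with respect to its unconditional distribution. By~\eqref{eq:flat} and~\eqref{eq:hazard}, this density is $1+O(\epsilon)$. The worst individual has the rare value with probability $q\Pr(r=\theta-w)/\pi_\theta=q(1+O(\epsilon))$. Hence $\E(k\mid m)=\mu q(1+O(\epsilon))$.

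Now condition also on the bits at position $i$. The $\mu-1$ offsets $V\coloneqq(U-m)\bmod1$ of the individuals other than the worst are independent with density $1+O(\epsilon)$. Applying its distribution function to an offset makes it uniform and changes both $V$ and $1-V$ by a factor $1+O(\epsilon)$. So the distance of every grid point from $m$ changes by such a factor. With uniform offsets, the $l$-th grid point on either side of $m$ has expected distance $l/\mu$. Hence $\delta$ has conditional expectation $(2k/\mu)(1+O(\epsilon))$, as required.

Summing~\eqref{eq:expand}, we obtain $\sum_i\E(X_i\mid m)\le O(\epsilon\nu\pi_\theta)/F(m)$. By~\eqref{eq:hazard} and Chebyshev's inequality, $\pi_\theta=O(\epsilon\min\{1,\nu/\Delta^2\})$. As $\epsilon^2\nu\le2+2\Delta^2/\nu$, we get $\epsilon\nu\pi_\theta=O(1)$.
\end{proof}

In the remaining case, the variance is bounded or the cut lies far in a tail. No cancellation is needed here, but the grid may have large gaps.

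\begin{lemma}
\label{lem:tail}
If $\epsilon>\epsilon_0$, then $\sum_i\E(X_i\mid m)\le O(\ln(en/\mf))/F(m)$.
\end{lemma}

\begin{proof}
Let $B\coloneqq\nu+\Delta\ge1$ and $\bar\pi\coloneqq\Pr(|f-\theta|\le2)$. The assumption implies $\nu=O(1+\Delta)$, so Bernstein's inequality gives $\bar\pi=O(e^{-\Omega(B)})$ and thus $B^2\bar\pi=O(1)$. For $|s-\theta|\le3$, the expectations in Lemma~\ref{lem:rare} are at most $5B$. Let $Y_i\coloneqq\max\{0,F(m)-F_i(m_i)\}$. We will show
\begin{equation}
\label{eq:two}
X_i\le O(\ln(eBn/\mf))\qquad\text{and}\qquad\sum_i\E(Y_i\mid m)=O(B\bar\pi).
\end{equation}
This suffices. Indeed, $\ln(1/x)\le(1-x)(1+\ln(1/x))$ for $x\in(0,1]$, so the first bound gives $X_i\le O(B\ln(en/\mf))\cdot Y_i/F(m)$. The second bound and $B^2\bar\pi=O(1)$ then prove the lemma.

\textbf{The first bound.} Turning one correct bit into a wrong one reduces the probability of a string by a factor of at most $n$, and every string arises in at most $n$ ways. Hence $\Pr(f_i=s)\le n^2\Pr(f_i=s-1)$ for $s\ge1$. The numerator in $X_i$ is at most $\Pr(f_i\le\theta+1)$, and the denominator is at least $n^{-3}\Pr(f_i\le\max\{0,\theta-2\})$. So $X_i\le\ln(n^3(1+n^2)^3)$, which is enough if $\mf<12B$.

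If $\mf\ge12B$, then $\theta\ge11$. For $s\in\{\theta-2,\theta-1,\theta\}$ and $j\in I_-$, we have $\Pr(z_j=1,f=s-1)\ge\Pr(z_j=0,f=s)/n$. Summing over $j$ gives
\[
5B\,\pi_{s-1}\ge\frac{|I_-|-5B}{n}\,\pi_s\ge\frac{\mf}{2n}\,\pi_s.
\]
The numerator in $X_i$ is at most $\Pr(f\le\theta)$, and the denominator is at least $\Pr(f\le\theta-3)$. So $X_i\le3\ln(1+10Bn/\mf)$.

\textbf{The second bound for $I_-$.} By~\eqref{eq:Fi}, $Y_i\le\Pr(z_i=1,\ \theta-2\le f\le\theta)$ for $i\in I_-$. These terms sum to at most $5B\bar\pi$.

\textbf{The second bound for $I_+$.} By~\eqref{eq:Fi}, $Y_i\le F(m)-F(m-\delta_i)$ for $i\in I_+$. Let $\delta_i'$ and $\delta_i''$ be the lengths of the parts of $[m-\delta_i,m]$ above and below $\theta$. Then
\[
Y_i\le\pi_\theta\delta_i'+\bar\pi\delta_i''.
\]
Let $M$ be the number of selected individuals with fitness above $\theta$. For the moment, condition also on the selected strings and on which one is the worst. The other $\mu-1$ tie-breakers are then independent. Those of the $M$ individuals are uniform in $(0,1)$, and the rest are uniform in $(m-\theta,1)$. Under this conditioning,
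\begin{equation}
\label{eq:deltas}
\E(\delta_i')\le\min\Bigl\{1,\frac{2k_i}{M+1}\Bigr\}\qquad\text{and}\qquad\E(\delta_i'')\le\frac{2k_i}\mu.
\end{equation}
For the first inequality, keep only the grid points of the $M$ individuals and of the worst one. For the second, note that $\delta_i''$ is at most the distance from $\theta$ to the $2k_i$-th grid point below $\theta$. This distance becomes stochastically larger if the tie-breaker of the worst individual is replaced by $0$ and all others are made uniform in $(0,1)$.

Given only $m$ and $M$, the selected strings are $M$ samples conditioned on $f\ge\theta+1$ and $\mu-M$ samples conditioned on $f=\theta$. So $\sum_{i\in I_+}\E(k_i\mid m)\le5B\mu$, and the terms $\bar\pi\delta_i''$ contribute $O(B\bar\pi)$.

For the terms $\pi_\theta\delta_i'$, call $i\in I_+$ \emph{heavy} if $\Pr(z_i=1\mid f=\theta)>1/2$ and \emph{light} otherwise. There are at most $10B$ heavy positions, each contributing at most $\pi_\theta$. If $\theta=n$, there are no light positions, so assume $\theta<n$. Let $\zeta\coloneqq\sum_{i\text{ light}}\Pr(z_i=1\mid f=\theta)\le5B$. We have $M\sim\Bin(\mu-1,\varrho)$ with $\varrho\ge\pi_{\theta+1}/(\pi_\theta+\pi_{\theta+1})$, and therefore $\E(\mu/(M+1))\le1/\varrho\le1+\pi_\theta/\pi_{\theta+1}$. By~\eqref{eq:deltas}, the light positions contribute at most
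\[
2\pi_\theta\,\E\Bigl(\frac{5BM+\mu\zeta}{M+1}\Bigr)\le20B\pi_\theta+\frac{2\pi_\theta^2\zeta}{\pi_{\theta+1}}.
\]
Since $z_i$ and $f-z_i$ are independent,
\[
\Pr(z_i=1,f=\theta)\Pr(z_i=0,f=\theta)=\Pr(z_i=0,f=\theta-1)\Pr(z_i=1,f=\theta+1).
\]
For light $i$, the second factor on the left is at least $\pi_\theta/2$. Summing over light $i$ gives $\pi_\theta^2\zeta/2\le\pi_{\theta-1}\cdot5B\pi_{\theta+1}$. So the light positions also contribute $O(B\bar\pi)$, which completes~\eqref{eq:two}.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:info}}
Lemmas~\ref{lem:central} and~\ref{lem:tail}, together with~\eqref{eq:beta}, give $L\sum_i\E(X_i)\le O(\lambda\ln(en/\mf))$. Insert this into Lemma~\ref{lem:shift}.
\end{proofof}

\section{Away from the Worst Solution}
\label{sec:away}

We turn to complete runs. The next theorem says that an algorithm can only be fast in runs in which its mean fitness becomes small.

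\begin{theorem}
\label{thm:lower}
Consider any univariate marginal algorithm on a uniformly random target. For all $\eta\in(0,1]$ and $s\le n^2$,
\[
\Pr\bigl(T^*\le s\text{ and }\mf_j\ge\eta n\text{ for all }j\le s\bigr)\le\frac{3Cs\ln(e/\eta)+3n}{n\ln n}.
\]
In particular, suppose that for a constant $\eta>0$, with probability $1-o(1)$, we have $\mf_j\ge\eta n$ for all $j\le n\ln n$. Then $\E(T)\ge\E(T^*)=\Omega(n\log n)$, and $\Pr(T^*\le s)=o(1)$ for every $s=o(n\log n)$.
\end{theorem}

The proof adds up the evidence from Theorem~\ref{thm:info} and compares it with the evidence needed for success. The \emph{record} up to time $s$ consists of the private random bits and the vectors $c_t$ of all generations that end by evaluation $s$. It determines the frequency vectors of the first $s+1$ individuals.

For a string $a$ and $\eta\ge0$, the \emph{$(a,\eta)$-record} is the record cut off before the first generation whose mean fitness with respect to $a$ is below $\eta n$. Let $Q_{a,b}$ be its distribution when the true target is $b$, and let
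\[
J_s^\eta\coloneqq\frac1{n2^n}\sum_{a}\sum_{i=1}^n\KL(Q_{a,a}\,\|\,Q_{a,a^i}).
\]
This is the relative entropy between two experiments. In both, $a$ and $i$ are drawn uniformly and are observed together with the $(a,\eta)$-record. The true target is $a$ in the \emph{first} experiment and $a^i$ in the \emph{second}. Whether a generation is recorded is known before it is sampled. So the chain rule and Theorem~\ref{thm:info} give, for $s\le n^2$,
\begin{equation}
\label{eq:chain}
J_s^0\le\frac Cn\sum_{j=1}^s\E\bigl(\ln(en/\mf_j)\bigr)\qquad\text{and}\qquad J_s^\eta\le\frac{Cs}n\ln(e/\eta)\quad\text{for }\eta\in(0,1].
\end{equation}

An algorithm may try many candidates, including all neighbors of a guess, so success is not the same as naming the target. The following lemma takes care of this.

\begin{lemma}
\label{lem:hit}
For $s\le n^2$ and $\eta\in[0,1]$, we have $\Pr(T^*\le s\text{ and }\mf_j\ge\eta n\text{ for all }j\le s)\le(3J_s^\eta+3)/\ln n$.
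\end{lemma}

\begin{proof}
Call the probability $\alpha$, and list the modes of the frequency vectors of the first $s$ individuals. If a mode has distance more than $4\sqrt n$ from the target, then a sample is within distance $\sqrt n$ of the target with probability at most $e^{-\sqrt n/2}$, by Hoeffding's inequality. Let $A$ be the set of strings within distance $4\sqrt n+1$ of a listed mode. Then $|A|\le n^2(n+1)^{4\sqrt n+1}\le2^{n^{2/3}}$.

Every non-empty subset $A'$ of the hypercube has a vertex with at most $\log_2|A'|$ neighbors in $A'$. To see this, split $A'$ along a non-constant coordinate and apply induction to the smaller part. Repeatedly remove such a vertex from $A$, by a fixed rule, and direct its remaining edges towards it. This orients all edges inside $A$ with in-degrees at most $n^{2/3}$, and the orientation depends only on the record.

Let $\mathcal E$ be the event that the first $s$ individuals have models of mean fitness at least $\eta n$ with respect to $a$, and that $A$ contains an edge directed from $a$ to $a^i$. This event is determined by $a$, $i$ and the $(a,\eta)$-record. If $a$ is within distance $4\sqrt n$ of a listed mode, then all its $n$ edges lie in $A$, and at most $n^{2/3}$ of them point to $a$. So $\mathcal E$ has probability at least $\alpha-se^{-\sqrt n/2}-n^{-1/3}$ in the first experiment.

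In the second experiment, $\mathcal E$ requires that the $i$-th edge at the true target points to the true target. As $i$ is independent of the true target and of the uncut record, this has probability at most $n^{-1/3}$. Now~\eqref{eq:dv} with $\varphi=\ind{\mathcal E}\cdot(\ln n)/3$ gives
\[
\bigl(\alpha-se^{-\sqrt n/2}-n^{-1/3}\bigr)\frac{\ln n}3\le J_s^\eta+\ln2,
\]
which implies the claim for large $n$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:lower}}
The inequality follows from Lemma~\ref{lem:hit} and~\eqref{eq:chain}. Under the additional assumption, it gives $\Pr(T^*\le s)\le O(s/(n\ln n))+o(1)$ for $s\le n\ln n$. Both remaining claims follow.
\end{proofof}

The standard algorithms satisfy the assumption. Call a univariate marginal algorithm \emph{monotone and symmetric} if all $\mu_t$ and $\lambda_t$ are fixed in advance and $p_{t,i}=\psi_t(c_{0,i},\dots,c_{t-1,i})$, where $\psi_t$ is non-decreasing in each argument and turns into $1-\psi_t$ when every $c_{l,i}$ is replaced by $\mu_l-c_{l,i}$. This includes PBIL and the iteration-best ant system with any predetermined schedule of population sizes, learning rates and restarts, and with any symmetric borders inside $[1/n,1-1/n]$.

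\begin{theorem}
\label{thm:standard}
On a uniformly random target, each of the following algorithms has expected running time $\Omega(n\log n)$, and it succeeds within $o(n\log n)$ evaluations with probability $o(1)$:
\begin{enumerate}
\item every monotone and symmetric univariate marginal algorithm;
\item the UMDA with borders $1/n$ and $1-1/n$, where $\mu_t$ and $\lambda_t$ may depend arbitrarily on $c_0,\dots,c_{t-1}$;
\item the sig-cGA with a constant parameter $\varepsilon>12$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify the assumption of Theorem~\ref{thm:lower} with $\eta=1/4$ for every target. Each family is closed under exchanging the values of a bit, so let $a=1^n$. Put $s\coloneqq\lfloor n\ln n\rfloor$.

The density~\eqref{eq:density}, averaged over the tie-breakers, is non-decreasing in every bit of the selected individuals. Increasing functions of independent variables are non-negatively correlated~\cite{Har60}. Hence, given the past, $c_t$ stochastically dominates a vector of independent $\Bin(\mu_t,p_{t,i})$ variables, and this domination can be realized by a coupling~\cite{Str65}. In the first two cases, define a \emph{neutral process} $\tilde p_t$ that uses the same $\mu_t$ and the same update rule, but independent counts $\tilde c_{t,i}\sim\Bin(\mu_t,\tilde p_{t,i})$. By induction and monotonicity, it can be coupled with the algorithm such that $p_t\ge\tilde p_t$ in every coordinate. So it suffices to bound $S_t\coloneqq\sum_i\tilde p_{t,i}$ from below.

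\textbf{Case 1:} The coordinates of $\tilde p_t$ are independent with mean $1/2$. By Hoeffding's inequality, $\Pr(S_t<n/4)\le e^{-n/8}$. A union bound over $t\le s$ finishes this case.

\textbf{Case 2:} Here the choice of $\mu_t$ may correlate the coordinates. Let $\tau\le s$ be the number of generations that end by evaluation $s$, and let $V_t\coloneqq\sum_i\tilde p_{t,i}(1-\tilde p_{t,i})\ge1/2$. Given the past, $V_{t+1}$ has expectation at most $(1-1/\mu_t)V_t+1$, where the $1$ accounts for capping. Hence
\begin{equation}
\label{eq:var}
\E\Bigl(\sum_{t<\tau}V_t/\mu_t\Bigr)\le n/4+s.
\end{equation}
Write $S_{t+1}-S_t=\xi_t+\chi_t$, where $\chi_t\ge-1$ is the effect of capping and $\xi_t$ is a martingale difference with conditional variance $V_t/\mu_t$. By~\eqref{eq:var} and Doob's maximal inequality, all partial sums of the $\xi_t$, $t<\tau$, have absolute value at most $n/64$ with probability $1-o(1)$.

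Call $t<\tau$ \emph{bad} if $\mu_tV_{t+1}>n/100$. In that case $t=\tau-1$, or $\max\{\mu_t,\mu_{t+1}\}>n^{1/4}$, or $V_{t+1}/\mu_{t+1}>\sqrt n/100$. By~\eqref{eq:var}, the expected number of bad $t$ is at most $1+2s/n^{1/4}+100(n+s)/\sqrt n=o(n)$. So with probability $1-o(1)$, there are at most $n/32$ of them.

Suppose that $t$ is not bad and $S_{t+1}\le3n/8$. Then $\mu_t\le n$, so only the counts $0$ and $\mu_t$ are capped. Any other count contributes at least $1/(2\mu_t)$ to $V_{t+1}$, so there are at most $n/50$ such counts. At most $0.4n$ counts equal $\mu_t$. Hence more frequencies are capped at the lower border than at the upper one, and $\chi_t\ge0$. Thus, after its last value above $3n/8$, the sum $S_t$ can lose at most $n/32+n/32$, and it stays above $n/4$.

\textbf{Case 3:} The sig-cGA starts at $1/2$. It lowers a frequency only if, in a window of generations during which this frequency was constant, the number of winners with a $0$ exceeds its neutral expectation $h$ by at least $\varepsilon\max\{\sqrt{h\ln n},\ln n\}$. Window lengths are powers of two~\cite{DK20}. By the domination above and Chernoff bounds, this has probability at most $n^{-\varepsilon/3}\le n^{-4}$ for a fixed position and window, as in \cite[Lemma~1]{DK20}. There are $O(n^2\log^2n)$ such pairs up to time $s$. So with probability $1-o(1)$, no frequency is lowered.
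\end{proof}

The UMDA with $\lambda=2\mu$ and $\mu=\lceil c\ln n\rceil$, for a large constant $c$, has expected running time $O(n\log n)$ \cite{Witt19}. So does the sig-cGA with $\varepsilon>12$ \cite{DK20}. Hence Theorem~\ref{thm:standard} is tight for each of the three families.

\section{Close to the Worst Solution}
\label{sec:close}

The factor $\ln(en/\mf)$ in Theorem~\ref{thm:info} suggests that an algorithm could profit from a model of low fitness. To build such a model, however, it must already know most of the target. This feedback determines the complexity of the class.

\begin{theorem}
\label{thm:loglog}
There is a univariate marginal algorithm with $\mu=1$ and $\lambda=2$ whose expected running time is $O(n\log\log n)$ for every target. Conversely, on a uniformly random target, every univariate marginal algorithm satisfies $T^*>(n\ln\ln n)/(2C)$ with probability $1-o(1)$.
\end{theorem}

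For the lower bound, we show that the mean fitness cannot be much smaller than the evidence collected so far permits.

\begin{lemma}
\label{lem:guess}
For $0\le s\le n^2$, we have $\E(\ln(en/\mf_{s+1}))\le J_s^0+4$.
\end{lemma}

\begin{proof}
Let $g$ be the complement of the mode for individual $s+1$, and let $d\coloneqq\dH(g,a)$. The string $g$ is determined by the record. Under target $a$, we have $\mf_{s+1}\ge\max\{1,d/2\}\ge(d+1)/3$.

Apply~\eqref{eq:dv} to the two experiments with $\varphi\coloneqq\ind{g_i=a_i}\ln(n/(d+1))$. In the first experiment,
\[
\E(\varphi)=\E\Bigl(\Bigl(1-\frac dn\Bigr)\ln\frac n{d+1}\Bigr)\ge\E\Bigl(\ln\frac n{d+1}\Bigr)-\frac1e.
\]
In the second, let $b=a^i$ be the true target. Given $b$ and the record, the event $g_i=a_i$ has probability $\dH(g,b)/n$, and on this event $d+1=\dH(g,b)$. So $\E(e^\varphi)\le2$. Altogether, $\E(\ln(en/\mf_{s+1}))\le\ln(3e)+1/e+\ln2+J_s^0\le J_s^0+4$.
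\end{proof}

The upper bound uses a simple test. To \emph{test} position $i$, run a generation with $\mu=1$, $\lambda=2$, $p_i=1/2$ and all other frequencies at $1/n$. The fitness difference of the two samples outside position $i$ is symmetric, and it is $0$ with probability at least $1/16$. So the winner has the value $a_i$ with probability at least $1/2+1/64$. A majority vote over $O(\log(1/\delta))$ tests finds $a_i$ with error probability at most $\delta$.

Algorithm~\ref{alg:fast} uses such tests sparingly. It confirms most bits of its guess $g$ by trying them out against the background $\bar g$.

\begin{algorithm2e}[ht]
Determine every bit of a guess $g$ by tests, with error probability at most $\ln^{-5}n$ each\;
\For{$\lceil\log_2\log_2n\rceil$ rounds}{
$S\gets\{1,\dots,n\}$\;
\For{at most $2^{10}n$ generations, while $|S|>n/\ln n$}{
Run a generation in which bit $i$ takes the value $g_i$ with probability $1/|S|$ if $i\in S$ and with probability $1/n$ otherwise\;
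\lIf{the winner agrees with $g$ in exactly one position $i$}{$S\gets S\setminus\{i\}$}
}
\lIf{$|S|\le n/\ln n$}{redetermine $g_i$ for all $i\in S$ by tests, with error probability at most $n^{-2}$ each}
}
Run a generation with mode $g$ and all frequencies at the borders\;
\caption{One attempt of the algorithm for Theorem~\ref{thm:loglog}, with $\mu=1$ and $\lambda=2$}
\label{alg:fast}
\end{algorithm2e}

\begin{proofof}{Theorem~\ref{thm:loglog}}
We begin with the lower bound. By~\eqref{eq:chain} and Lemma~\ref{lem:guess}, $J_s^0\le(C/n)\sum_{j<s}(J_j^0+4)$. Since $J_0^0=0$, induction gives $J_s^0+4\le4(1+C/n)^s$. For $s\le(n\ln\ln n)/(2C)$, this is at most $4\sqrt{\ln n}$. Lemma~\ref{lem:hit} with $\eta=0$ now shows $\Pr(T^*\le s)\le12/\sqrt{\ln n}$.

For the upper bound, we repeat Algorithm~\ref{alg:fast} forever. Its first line costs $O(n\log\log n)$ evaluations and each round costs $O(n)$. So it suffices to show that an attempt succeeds with probability $\Omega(1)$.

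Let $W\coloneqq\dH(g,a)$ and $y\coloneqq2^{10}W(\ln^3n)/n$. By Markov's inequality, $W\le n/\ln^4n$ holds after the first line with probability at least $1-1/\ln n$, and then $y\le1/2$. We claim that a round starting with $y\le1/2$ ends with a value of at most $y^2$, except with probability $O(1/\ln n)$.

Call a position \emph{wrong} if $g_i\ne a_i$, and say that a sample \emph{flips} position $i$ if it has the value $g_i$ there. Relative to $\bar g$, a flip loses one unit of fitness at a wrong position and gains one unit elsewhere. During the inner loop, at least half of $S$ is not wrong. A sample flips nothing with probability at least $1/16$. With probability at least $1/32$, it flips exactly one position, which lies in $S$ and is not wrong. So each generation removes an element from $S$ with probability at least $2^{-9}$. By Chernoff bounds, the loop ends with $|S|\le n/\ln n$ except with probability $e^{-\Omega(n)}$.

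A wrong position is removed only if the winner is worse than $\bar g$. Then so is the loser, and \emph{both} samples have flipped a wrong position. This has probability at most $(W/|S|)^2\le(W(\ln n)/n)^2$ per generation. By Markov's inequality, at most $2^{10}W^2(\ln^3n)/n$ wrong positions are removed in the round, except with probability $1/\ln n$. All positions left in $S$ are set correctly, except with probability $1/n$. This proves the claim.

With probability $1-O((\log\log n)/\log n)$, the last round therefore ends with $y\le1/n$, which forces $g=a$. The final generation then samples $a$ with probability at least $(1-1/n)^n\ge1/4$.
\end{proofof}

\section{Beyond Univariate Marginals}
\label{sec:beyond}

Algorithm~\ref{alg:uma} restricts both the model and the observation. We show that each restriction is needed for a superlinear bound, although \om has no dependencies between bits. As usual in black-box complexity, only evaluations are counted. The proof decodes the target from random samples by exhaustive search, in the manner of~\cite{ER63}.

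\begin{theorem}
\label{thm:linear}
An expected running time of $O(n)$ for every target is possible under either of the following changes to Algorithm~\ref{alg:uma}, with the borders kept in place:
\begin{enumerate}
\item the algorithm observes the unordered multiset of selected individuals;
\item the algorithm may sample from the uniform mixture of two product distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find, with $O(n)$ evaluations and probability $1-o(1)$, a string $b$ with $\dH(a,b)\le1$. We then draw one sample for each of the $n+1$ possible targets, with this string as the mode and all frequencies at the borders. This hits $a$ with probability at least $1/4$, and the procedure is repeated.

Let $x$ be uniform, $d\coloneqq\dH(a,b)\ge2$ and $|y-n/2|\le\sqrt n$. We claim that
\begin{equation}
\label{eq:sep}
\Pr(f_a(x)>y>f_b(x))=\Omega(\sqrt{d/n}).
\end{equation}
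Write $f_a(x)=n/2+R+S$ and $f_b(x)=n/2+R-S$, where $R$ and $S$ are independent centered binomial variables with $n-d$ and $d$ trials. The event is $S>|R-(y-n/2)|$. If $d\le n/2$, then $S\ge\max\{1,\sqrt d/2\}$ has probability $\Omega(1)$. It leaves $\Omega(\sqrt d)$ suitable values of $R$, each of probability $\Omega(1/\sqrt n)$. If $d>n/2$, then $S>2\sqrt n$ and $|R|\le\sqrt n$ hold together with probability $\Omega(1)$. This proves~\eqref{eq:sep}. As $\binom nd\le(en/d)^d\le e^{2\sqrt{dn}}$, a failure probability of $e^{-3\sqrt{dn}}$ for each $b$ is small enough for a union bound over all $b$ and $O(\sqrt n)$ values of $y$.

\textbf{First change.} Run one generation with all frequencies at $1/2$ and $\lambda=2\mu=2\kappa n$, for a large integer constant $\kappa$. With probability $1-o(1)$, the least selected fitness $\theta$ satisfies $|\theta-n/2|\le\sqrt n$. By~\eqref{eq:sep} and the union bound, with probability $1-o(1)$ every $b$ with $d\ge2$ has a sample $x$ with $f_a(x)>\theta>f_b(x)$. Such a sample is selected. Hence any $b$ that maximizes the least $f_b$-value of a selected individual has $\dH(a,b)\le1$.

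\textbf{Second change.} Choose $x$ uniformly and mix the two border vectors with modes $x$ and $\bar x$. Use $\mu=1$ and $\lambda=2$, and let $g\in\{x,\bar x\}$ be the mode from which the winner was drawn. The algorithm recovers $g$ as the mode nearer to the winner, with error probability $e^{-\Omega(n)}$.

Suppose $f_a(x)>n/2$. The fitness of a sample around $x$ can be coupled with that of a sample around $\bar x$ such that it is never smaller, and larger with probability at least $1-2/n$. Two independent samples around $\bar x$ tie with probability at least $1/16$. So if the two samples have different modes, the one around $x$ wins with probability at least $1/2+1/32-1/n$. It follows that $\Pr(g=x\mid x)\ge0.51$.

Let $Y\coloneqq\sgn(f_a(g)-n/2)-\sgn(f_b(g)-n/2)$. Given $x$, the value $|Y|$ is fixed. If $f_a(x)\ne n/2$, then $\E(Y\mid x)\ge|Y|/50$. The case $f_a(x)=n/2$ has probability $O(1/\sqrt n)$ and gives $\E(Y\mid x)=0$. With~\eqref{eq:sep}, we obtain $\E(Y)=\Omega(\sqrt{d/n})$ and $\E(Y^2)=O(\E(Y))$. By Bernstein's inequality, the sum of $\kappa n$ independent copies of $Y$ is positive except with probability $e^{-3\sqrt{dn}}$, if $\kappa$ is large. Hence, with probability $1-o(1)$, any $b$ that maximizes the sum of $\sgn(f_b(g)-n/2)$ over $\kappa n$ generations has $\dH(a,b)\le1$.
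\end{proof}

\section*{Conclusions}

For algorithms that sample from a product distribution with borders and observe only the marginals of the selected individuals, \om has black-box complexity $\Theta(n\log\log n)$. If the mean fitness stays linear with high probability, then $\Omega(n\log n)$ evaluations are necessary. Under this condition, no update rule, memory or parameter control in the class improves on a well-tuned UMDA by more than a constant factor. The bounds hold already for getting within distance $\sqrt n$ of the target. Theorem~\ref{thm:standard} and the lower bound in Theorem~\ref{thm:loglog} therefore carry over to functions that agree with \om outside this ball and have their optima inside it, such as jump functions with a gap of at most $\sqrt n$.

Our proofs use the borders, and they do not cover algorithms that read fitness values, discarded individuals or the ranking within the selected population. By Theorem~\ref{thm:linear}, a superlinear bound for algorithms that see the individuals themselves must restrict the update rule. It is open whether $\Omega(n\log n)$ holds for all rules that treat every position separately, identically and on the basis of ranks. It is also open whether the UMDA attains the best possible leading constant under the condition of Theorem~\ref{thm:lower}.

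\end{document}
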